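# INTERCHANGE ALGORITHMS FOR MATROIDS WITH A POLYNOMIAL SIDE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider the problem of finding a maximum weight basis of a matroid among those bases at which a given polynomial of degree $d$ does not vanish.

For polynomials over a field of characteristic zero we prove that, in every matroid, a solution which no interchange of at most $k(d)$ elements improves is optimal. For fixed $d$ this gives a deterministic polynomial time algorithm. The general bound $k(d)$ comes from Ramsey's theorem and is very large.

If the matroid is representable in the characteristic of the polynomial, which may now be positive, then interchanges of $2d$ elements suffice, and this is best possible.

For arbitrary matroids we show that $k(d)$ is at least quadratic in $d$, and that in characteristic $p$ no bound exists once $d>p$.

**Key-words:** Matroids, Interchange Algorithms, Side Constraints, Basis Exchange, Polynomial Method.

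## §1. Introduction

Let $M$ be a matroid on a set $E$ of $n$ elements and let $\mathcal B$ be its family of bases. Let $\varphi$ be a polynomial of degree at most $d$, where $d\ge1$, in variables $x_e$, $e\in E$. We write $\varphi(A)$ for its value at the incidence vector of $A$ and put $\mathcal B_\varphi=\{A\in\mathcal B:\varphi(A)\ne0\}$. Given $w:E\to\mathbb R$, our problem is

(1.1) Maximise $w(A)=\sum_{e\in A}w(e)$ subject to $A\in\mathcal B_\varphi$.

Independent sets of a fixed size are covered by truncating $M$. The side condition can say that a second, nonlinear, cost avoids some given values, or that a matrix depending on $A$ is nonsingular. Over $GF(p)$ the choice $\varphi=\prod_i(1-q_i^{p-1})$ imposes the polynomial congruences $q_i(A)\equiv0\pmod p$. By contrast, the real conditions $\varphi=0$ and $\varphi\ge0$ give NP-hard knapsack problems even for $d=1$.

The *distance* between bases $A$ and $B$ is $|A\setminus B|$. A member of $\mathcal G\subseteq\mathcal B$ is *$k$-optimal* if no member within distance $k$ of it is heavier. We call $\mathcal G$

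(1.2a) *$k$-exact* if, for every $w$, each $k$-optimal member has maximum weight in $\mathcal G$;

(1.2b) *$R$-close* if it is empty or if, for every $w$, each maximum weight basis of $M$ is within distance $R$ of a maximum weight member of $\mathcal G$.

The following is known.

(K$_1$) The family $\mathcal B$ is 1-exact. Frieze [6] proved that the independent sets of a fixed size in his $M_k$-matroids are $k$-exact, and asked which systems have this property. His one further example, following Glover and Klingman [8], is a matroid with a constraint $|A\cap S|\le h$, for which $k=2$. He had found no interesting problem for which his generalised greedy method gave a new efficient algorithm. Exactness says that the convex hull of $\mathcal G$ has only short edges, and local tests for this appear in Cheung, Chin, Liu and Vinzant [2].

(K$_2$) Proximity theorems are known for side conditions on sums of labels, that is, for conditions of degree one. See Liu and Xu [12], Hörsch et al. [9], Eisenbrand, Rohwedder and Węgrzycki [4], Garamvölgyi et al. [7] and Liu, Oki and Xu [11].

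(K$_3$) A polynomial of degree $d$ cannot be nonzero at exactly one corner of a $(d+1)$-dimensional cube; see Alon and Füredi [1]. This can be applied whenever a basis has $d+1$ disjoint exchanges which may be made in any combination. Hörsch et al. [9] find such exchanges in some classes, including the matroids representable over a fixed finite field, and call these classes weakly base orderable.

Our aim is to treat side conditions of arbitrary degree on arbitrary matroids. This gives a large supply of systems with Frieze's property, for which greedy followed by interchange is a polynomial time algorithm.

In §2 we suppose that $M$ is representable in the characteristic of $\varphi$. We show that $\mathcal B_\varphi$ is then $d$-close and $2d$-exact.

In §3 we prove the main result. In characteristic zero $\mathcal B_\varphi$ is $R(d)$-close and $2R(d)$-exact for *every* matroid, where $R(d)$ depends only on $d$. The proof rests on a new exchange theorem which takes the place of the cubes in (K$_3$).

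In §4 we show that these cubes need not exist, that the main result fails in characteristic $p<d$, and that $R(d)$ grows at least quadratically.

## §2. An Algorithm and the Representable Case

If $\mathcal B_\varphi$ is $R$-close then (1.1) is solved as follows.

(S0) Find a maximum weight basis $O$ of $M$ by the greedy algorithm.

(S1) List the bases within distance $R$ of $O$.

(S2) Output a heaviest listed basis with $\varphi\ne0$. If there is none, report that $\mathcal B_\varphi$ is empty.

For fixed $R\ge1$ this takes $O(n^{2R})$ independence tests and evaluations of $\varphi$. No representation of $M$ is used.

**Notation**

A weight function is *generic* if distinct sets have distinct weights. A basis $C$ is *between* $A$ and $B$ if $A\cap B\subseteq C\subseteq A\cup B$. Such bases correspond to the bases of the minor obtained by restricting to $A\cup B$ and contracting $A\cap B$. When we pass to this minor we fix the other variables of $\varphi$ accordingly, which does not raise its degree. Standard facts about matroids can be found in [15] or [16].

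**Lemma 2.1**

Let $\mathcal G\subseteq\mathcal B$ and $R\ge1$. Suppose that

(2.1) whenever $w$ is generic, $A\in\mathcal G$, $B\in\mathcal B$, $|A\setminus B|=R+1$ and $B$ is the heaviest basis between $A$ and $B$, some member of $\mathcal G$ between $A$ and $B$ is heavier than $A$.

Then $\mathcal G$ is $R$-close and $2R$-exact.

**Proof**

First let $w$ be generic and let $O$ be the heaviest basis. Suppose $A\in\mathcal G$ has $|A\setminus O|>R$, and let $B$ be the heaviest basis within distance $R+1$ of $A$. If $|A\setminus B|\le R$ then $B$ is 1-optimal in $\mathcal B$, so $B=O$, a contradiction. Thus (2.1) applies and $A$ is not $(R+1)$-optimal.

So every $(R+1)$-optimal member of $\mathcal G$, including the heaviest, is within distance $R$ of $O$. Since $2R\ge R+1$, a $2R$-optimal member is within distance $2R$ of the heaviest member and so equals it.

Ties are removed by perturbation. For closeness, add a small $\epsilon>0$ to the weights in the given maximum weight basis $O$, and then make a much smaller generic perturbation. Now $O$ is the unique heaviest basis, and the heaviest member of $\mathcal G$ is also optimal for the original weights. For exactness, suppose that $A$ is $2R$-optimal but not optimal. The same perturbation in favour of $A$ preserves both properties, contrary to the generic case. ∎

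**Theorem 2.1**

Let $\varphi$ have degree at most $d\ge1$ over a field $K$, and let $M$ be representable over a field of the same characteristic as $K$. Then $\mathcal B_\varphi$ is $d$-close and $2d$-exact.

**Proof**

By passing to a common extension we can assume that the two fields are equal. We verify (2.1) with $R=d$. After taking a minor, $A$ and $B$ partition $E$ and have $r=d+1$ elements each. Let the $r\times2r$ matrix $V$ represent $M$, and let $D(y)$ be the diagonal matrix of indeterminates $y_e$. Row operations and Laplace expansion give

$$\det\begin{pmatrix}VD(y)\\V\end{pmatrix}=\det\begin{pmatrix}V(I+D(y))\\V\end{pmatrix}=\sum_{|C|=r}\varepsilon_C\prod_{e\in C}(1+y_e),$$

where $\varepsilon_C=\pm\det V_C\det V_{E\setminus C}$. The left side is homogeneous of degree $r$. Hence $\sum_{C\supseteq T}\varepsilon_C=0$ whenever $|T|<r$, and therefore

(2.2) $\displaystyle\sum_{|C|=r}\varepsilon_C\,\varphi(C)=0.$

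The term for $A$ is nonzero, so the term for some $C\ne A$ is nonzero too. Then $C\in\mathcal B_\varphi$, and $E\setminus C$ is a basis other than $B$. Thus $w(E\setminus C)<w(B)$, which gives $w(C)>w(A)$. ∎

The use of Laplace expansion to prove exchange properties is classical. Related identities are developed by Oki and Schwarcz [14].

Both constants are best possible. Let $P_r$ be the partition matroid whose bases are the transversals of the pairs $\{a_i,b_i\}$, $1\le i\le r$. It is representable over every field. On $P_{2d}$ take

$$\varphi=\prod_{i\le d}x_{b_i}+\prod_{i>d}x_{b_i},$$

with $w(a_i)=0$ for all $i$, $w(b_1)=-1/2$ and $w(b_i)=-1$ for $i>1$. The optimum of (1.1) uses exactly $b_1,\dots,b_d$ from the $b_i$, and is at distance $d$ from the greedy basis. The second best solution uses exactly $b_{d+1},\dots,b_{2d}$, and is at distance $2d$ from the optimum.

As an example, take a connected weighted graph drawn in the plane. The number of crossing pairs of edges in a spanning tree is a quadratic polynomial, and graphic matroids are binary. So if any spanning tree has an even number of crossing pairs, a lightest such tree is within two exchanges of any minimum spanning tree. More generally, $c$ congruences of degree $d$ modulo a prime $p$ can be imposed on a spanning tree with $R=cd(p-1)$.

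## §3. Arbitrary Matroids

In a general matroid we do not have (2.2). We shall instead find improving pairs of elements such that every choice of $j$ of them can be exchanged, for many different values of $j$. The idea of applying Ramsey's theorem to the exchanges at a basis is used in [9] for matrices over a finite field.

**Notation**

Until the end of the proof of theorem 3.1, $E$ is the union of disjoint bases $A$ and $B$, $w$ is generic and $B$ is the heaviest basis. For $X\subseteq A$ and $Y\subseteq B$ let

$$\rho(X,Y)=\operatorname{rank}((A\setminus X)\cup Y)-|A\setminus X|.$$

If $M$ is represented by a matrix with the identity in the columns $A$, this is the rank of the submatrix with rows $X$ and columns $Y$. In general we have the following.

(3.1a) $\rho$ is a matroid rank function in each argument. For fixed $X$ the matroid is $(M/(A\setminus X))|B$, and for fixed $Y$ it is the dual of $(M/Y)|A$. In particular $\rho$ is monotone and subadditive in each argument.

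(3.1b) $(A\setminus X)\cup Y$ is a basis if and only if $|X|=|Y|=\rho(X,Y)$.

(3.1c) Say that $b$ is *$X$-spanned* by $Y$ if $\rho(X,Y+b)=\rho(X,Y)$, that is, if $b$ lies in the closure of $(A\setminus X)\cup Y$. An element which is not $X$-spanned by $Y$ remains so when $X$ is enlarged or $Y$ is reduced.

A *list* is a sequence of pairs $(a_1,b_1),\dots,(a_N,b_N)$ with distinct $a_i\in A$, distinct $b_i\in B$ and $w(b_i)>w(a_i)$. For a set $S$ of indices put

$$a(S)=\{a_i:i\in S\},\qquad b(S)=\{b_i:i\in S\},\qquad A_S=(A\setminus a(S))\cup b(S).$$

The list is *$t$-layered* if there are $t$ different numbers $j\in\{1,\dots,N\}$ such that $A_S$ is a basis for every $S$ of size $j$.

A list is an *$s$-ladder* if there is a set $X\subseteq A$ with $|X|\le s$ such that

(3.2a) $w(b_j)>w(a_i)$ whenever $j\ge i$;

(3.2b) for each $i$, the element $b_i$ is not $(X+a_i)$-spanned by $\{b_j:j>i\}$.

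A subsequence of an $s$-ladder is an $s$-ladder. Adding the elements of $b(S)$ in decreasing order of index and using (3.1c), we get $\rho(X\cup a(S),b(S))=|S|$. So in an $s$-ladder

(3.3) $\rho(a(S),b(S))\ge|S|-s$ for all $S$.

We need the weight splitting theorem of Frank [5]:

(3.4) Let $M_1,M_2$ be matroids on the same set which have a common basis, and let $c$ be an integer weight function. Then $c=u+v$ for integer weight functions $u,v$ such that the maximum $c$-weight of a common basis equals the maximum $u$-weight of a basis of $M_1$ plus the maximum $v$-weight of a basis of $M_2$.

**Lemma 3.1**

For $s\ge0$ and $t\ge1$ there is a number $N(s,t)$ such that, if there is an $s$-ladder of length $N(s,t)$, then there is a $t$-layered list.

**Proof**

Put $n_0=0$, $n_{h+1}=(n_h+1)(n_h+s)+1$ and $L=n_t+1$. Note that $L>s$ and $L>t$. By Ramsey's theorem a sufficiently long $s$-ladder has a subsequence of length $L$ in which

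(i) whether $A_S$ is a basis depends only on $|S|$;

(ii) $\rho(\{a_i\},\{b_j\})$ has a constant value $\alpha$ for $i<j$, $\beta$ for $i=j$ and $\gamma$ for $i>j$.

Here $\alpha,\beta,\gamma\in\{0,1\}$. We work in this subsequence.

We cannot have $\alpha=\beta=0$. For then $\rho(X+a_i,Y)=\rho(X,Y)$ for all $Y\subseteq\{b_j:j\ge i\}$, by subadditivity, and (3.2b) gives $\rho(X,\{b_1,\dots,b_L\})=L>s$.

Suppose next that $\alpha=1$ and $\beta=\gamma=0$. By (3.2a) the pairs $(a_i,b_{i+1})$, $1\le i\le t$, form a list. The element $b_{i+1}$ is not $\{a_i\}$-spanned by $\{b_1,\dots,b_i\}$. By (3.1c) and (3.1b), exchanging any set of these new pairs gives a basis. So the new list is $t$-layered.

In the remaining cases

(3.5) $\beta=1$ or $\alpha=\gamma=1$.

We show that for each $0\le h<t$ some basis $A_S$ has $n_h<|S|\le n_{h+1}$. By (i) this will complete the proof.

Write $j=n_h$ and $J=\{1,\dots,n_{h+1}\}$. Suppose that every basis $A_S$ with $S\subseteq J$ has $|S|\le j$. Let $M_1$ be the restriction of $M/(A\setminus a(J))$ to $a(J)\cup b(J)$. Let $M_2$ be the partition matroid whose bases are the transversals of the pairs $\{a_i,b_i\}$, $i\in J$. Put $c(a_i)=0$ and $c(b_i)=1$. Then $a(J)$ is a common basis, and every common basis has $c$-weight at most $j$.

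Take $u,v$ from (3.4). In each pair raise the smaller value of $v$ to the larger, and lower $u$ so that $u+v=c$ still holds. This leaves the maximum for $M_2$ unchanged and does not increase the maximum for $M_1$. Every basis of $M_2$ now has $v$-weight $v(a(J))=-u(a(J))$. Consequently every basis of $M_1$ has $u$-weight at most $u(a(J))+j$. Also, writing $y_i=u(a_i)$, we have $u(b_i)=y_i+1$.

A greedy basis of $M_1$ contains a basis of each level set $U_\ell=\{e:u(e)>\ell\}$. Its weight therefore exceeds $u(a(J))$ by

$$\sum_{\ell\in\mathbb Z}\bigl(\operatorname{rank}_{M_1}(U_\ell)-|a(J)\cap U_\ell|\bigr).$$

In terms of $\rho$, this shows that

(3.6) $\displaystyle\sum_{\ell\in\mathbb Z}\rho\bigl(\{a_i:y_i\le\ell\},\{b_i:y_i\ge\ell\}\bigr)\le j.$

By (3.3) and (3.6), no value $\ell$ is taken by more than $j+s$ of the $y_i$. By (3.5), each value taken by the $y_i$, except possibly the largest, contributes at least 1 to (3.6). So at most $j+1$ values are taken. Hence $n_{h+1}\le(j+1)(j+s)$, a contradiction. ∎

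We now look for long ladders. The next lemma deals with the case where the weights impose no restriction on the choice of pairs.

**Lemma 3.2**

For $t\ge1$ there is a number $s(t)$ with the following property. If $P\subseteq A$, $Q\subseteq B$, every element of $Q$ is heavier than every element of $P$, and $\rho(P,Q)\ge s(t)$, then there is a $t$-layered list.

**Proof**

For $Y\subseteq Q$ call $\rho(P,Y)$ the *width* of $Y$. Call a pair $(X,Y)$ with $X\subseteq P$ and $Y\subseteq Q$ *uniform* if $\rho(X',Y')=|X'|$ for all $X'\subseteq X$ and $Y'\subseteq Y$ of equal cardinality. Put $f(m)=m2^{t+m+1}$.

Suppose that $(X,Y)$ is uniform, $|X|<t$, and $Y$ has width at least $f(m)$, where $m\ge t$. Then $\rho(X,Y)=|X|<\rho(P,Y)$. By (3.1a) we can choose $a\in P\setminus X$ with

(3.7) $\rho(X+a,Y)=|X|+1$.

We claim that some $Z\subseteq Y$ of width at least $m$ satisfies one of

(3.8a) $\rho(X+a,Z)\le|X|$;

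(3.8b) $(X+a,Z)$ is uniform.

Suppose that every subset of $Y$ satisfying (3.8a) has width less than $m$. Take a maximal $Z\subseteq Y$ which satisfies (3.8b) and has width $|Z|$. The empty set qualifies, so $Z$ exists. Assume $|Z|<m$.

Let $b\in Y$ not be $P$-spanned by $Z$. By maximality $(X+a,Z+b)$ is not uniform. As $(X,Y)$ and $(X+a,Z)$ are uniform, the failure involves both $a$ and $b$. So there are $X'\subseteq X$ and $Z'\subseteq Z$ with $|X'|=|Z'|$ and $\rho(X'+a,Z'+b)\le|X'|$. Since $\rho(X',Z')=|X'|$, this puts $b$ in

$$H(X',Z')=\{e\in Y: e\text{ is }(X'+a)\text{-spanned by }Z'\}.$$

Each such set $H$ has $\rho(X+a,H)\le|X'|+|X\setminus X'|=|X|$, and so has width less than $m$. The elements of $Y$ which are $P$-spanned by $Z$ also form a set of width less than $m$. Thus $Y$ is covered by at most $2^{t+m}+1$ sets of width less than $m$. By subadditivity its width is less than $f(m)$. This contradiction proves the claim.

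We use the claim as one step of a process. If (3.8b) holds, replace $(X,Y)$ by $(X+a,Z)$. Otherwise (3.7) and (3.8a) show that some $b\in Y$ is not $(X+a)$-spanned by $Z$. In this case record the pair $(a,b)$ and replace $(X,Y)$ by $(X,Z)$.

Let $N=N(t,t)$ and let $s(t)$ be the result of applying $f$ to $t$ a total of $tN$ times. Start from $(\emptyset,Q)$. Stop as soon as $|X|=t$ or $N$ pairs have been recorded with the same $X$. This happens within $tN$ steps, and the width of $Y$ stays at least $t$.

If $|X|=t$, pair the elements of $X$ with any $t$ elements of $Y$. By uniformity this list is $t$-layered.

Otherwise consider the $N$ pairs recorded with the same $X$. After $(a,b)$ is recorded, all later choices of $b$ lie in $Z$. This gives (3.2b) and shows that $b$ is not repeated. By (3.7) and (3.8a), $a$ is not repeated either. Condition (3.2a) holds by hypothesis. So these pairs form a $t$-ladder and lemma 3.1 applies. ∎

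**Theorem 3.1**

For $t\ge1$ there is a number $r(t)$ with the following property. Let $M$ be any matroid whose ground set is the union of disjoint bases $A,B$ of size at least $r(t)$, and let $B$ be the heaviest basis for a generic $w$. Then there is a $t$-layered list.

**Proof**

Choose one *threshold* in each of the $2|A|+1$ open intervals into which the weights divide the real line. For a threshold $\theta$ let

$$A^-(\theta)=\{a\in A:w(a)<\theta\},\qquad B^+(\theta)=\{b\in B:w(b)>\theta\},$$

and let $e(\theta)=\rho(A^-(\theta),B^+(\theta))$. As $B$ is the greedy basis, $B^+(\theta)$ spans every element heavier than $\theta$. So

$$e(\theta)=|B^+(\theta)|-|A\setminus A^-(\theta)|.$$

In particular $e$ takes different values at consecutive thresholds.

If $e(\theta)\ge s(t)$ for some $\theta$ we apply lemma 3.2. Otherwise colour each pair of thresholds $\theta<\theta'$ by $\rho(A^-(\theta),B^+(\theta'))$, which is less than $s(t)$. Put $N=N(s(t),t)$. If $r(t)$ is large enough, Ramsey's theorem gives thresholds $\theta_0<\dots<\theta_{3N}$ and a number $s<s(t)$ with

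(3.9) $\rho(A^-(\theta_i),B^+(\theta_j))=s$ for all $i<j$.

By (3.1a) there is $X\subseteq A^-(\theta_0)$ with $|X|=\rho(X,B^+(\theta_{3N}))=s$.

Fix $i$ with $1\le i\le N$. On the thresholds in $[\theta_{3i-2},\theta_{3i-1}]$ the function $e$ is at least $s$ and is not constant. Choose such a threshold $\theta$ with $e(\theta)>s$. By (3.1a) some $a_i\in A^-(\theta)$ has

$$\rho(X+a_i,B^+(\theta))=s+1.$$

By (3.9) we have $\rho(A^-(\theta_{3i-3}),B^+(\theta))\le s$, so $a_i\notin A^-(\theta_{3i-3})$. By (3.9) again, $\rho(X+a_i,B^+(\theta_{3i}))\le s$. Hence some $b_i\in B^+(\theta)$ is not $(X+a_i)$-spanned by $B^+(\theta_{3i})$, and in particular does not belong to that set. Thus

$$\theta_{3i-3}<w(a_i)<w(b_i)<\theta_{3i}.$$

It follows that $b_j\in B^+(\theta_{3i})$ for $j>i$. The pairs $(a_i,b_i)$ therefore form an $s(t)$-ladder of length $N$, and lemma 3.1 applies. ∎

The main result now follows by the averaging argument of Minsky and Papert [13].

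**Theorem 3.2**

For every $d\ge1$ there is a number $R(d)$ with the following property. Let $M$ be any matroid and let $\varphi$ have degree at most $d$ over a field whose characteristic is zero or exceeds $R(d)+1$. Then $\mathcal B_\varphi$ is $R(d)$-close and $2R(d)$-exact.

**Proof**

Put $R=R(d)=r(d+1)$. We verify (2.1), working in the minor between $A$ and $B$. Theorem 3.1 gives a $(d+1)$-layered list of some length $N\le R+1$.

The incidence vector of $A_S$ is an affine function of that of $S$. So there are coefficients $c_T$ with

$$\varphi(A_S)=\sum_{T\subseteq S,\ |T|\le d}c_T .$$

The numbers $1,\dots,N$ are invertible in the field. The average of $\varphi(A_S)$ over the sets $S$ of size $j$ is therefore defined, and equals

$$g(j)=\sum_{|T|\le d}c_T\,\frac{j(j-1)\cdots(j-|T|+1)}{N(N-1)\cdots(N-|T|+1)}.$$

This is a polynomial in $j$ of degree at most $d$, and $g(0)=\varphi(A)\ne0$. The $d+1$ layer sizes are distinct in the field, so $g(j)\ne0$ for one of them. Hence $\varphi(A_S)\ne0$ for some $S$ of this size. The set $A_S$ is a basis, and it is heavier than $A$ because $S\ne\emptyset$. Lemma 2.1 completes the proof. ∎

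We give two consequences. The first concerns the separable concave problem studied in [6].

**Corollary 3.1**

Let $\Gamma\subseteq\{0,\dots,m\}^n$ be the set of integer points of an integer polymatroid, and let $w(x)=\sum_jw_j(x_j)$ with each $w_j$ concave. Let $\varphi$ be a real polynomial of degree at most $d$ which is nonzero somewhere on $\Gamma$. Then every maximiser of $w$ on $\Gamma$ is within $\ell_1$-distance $2R(d)$ of a maximiser subject to $\varphi(x)\ne0$.

**Proof**

Assume $w_j(0)=0$. Replace coordinate $j$ by $m$ elements of weights $w_j(i)-w_j(i-1)$, $1\le i\le m$. The sets whose vector of counts lies in $\Gamma$ are the independent sets of a matroid. Add $nm$ coloops of weight zero and truncate to rank $nm$.

By concavity, the greatest weight of a basis with counts $x$ is $w(x)$. The counts are linear in the new variables, so $\varphi$ still has degree at most $d$. Now apply theorem 3.2. ∎

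The second concerns the recognition of polynomial objectives which agree with a linear one. For quadratic spanning tree problems on certain graphs this is studied by Ćustić and Punnen [3].

**Corollary 3.2**

Fix $d$. Given a matroid by an independence oracle and a rational polynomial $q$ of degree at most $d$, one can decide in deterministic polynomial time whether $q$ agrees with a linear function on all bases.

**Proof**

Fix a basis $O$ and apply theorem 3.2 with $w=0$. For linear $\ell$, the polynomial $q-\ell$ vanishes on all bases if it vanishes on those within distance $R(d)$ of $O$. This is a linear system of polynomial size in the coefficients of $\ell$. ∎

## §4. Lower Bounds

We show that the assumption on the characteristic in theorem 3.2 is needed, and that the linear bounds of theorem 2.1 do not extend to all matroids.

**Notation**

Let $M$ have rank $r$ and let $\mathcal Z$ be a family of its bases, no two at distance 1. Let $M[\mathcal Z]$ have as bases the $r$-element sets outside $\mathcal Z$ which have rank at least $r-1$ in $M$. For $M=P_r$ this is the familiar construction of spikes [15].

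In $P_r$ let $A=\{a_1,\dots,a_r\}$ and $B=\{b_1,\dots,b_r\}$. Put $F=\sum_ix_{a_i}x_{b_i}$, so that $F(C)$ counts the pairs contained in $C$.

**Lemma 4.1**

If $0<r<|E|$ then $M[\mathcal Z]$ is a matroid.

**Proof**

The matroid $M[\emptyset]$ is the truncation to rank $r$ of the union of $M$ with a uniform matroid of rank 1. Every $r$-element set at distance 1 from a member of $\mathcal Z$ is a basis of $M[\mathcal Z]$. In particular $M[\mathcal Z]$ has a basis.

Let $C_1,C_2$ be bases of $M[\mathcal Z]$ and let $e\in C_1\setminus C_2$. There is $f\in C_2\setminus C_1$ such that $T=C_1-e+f$ is a basis of $M[\emptyset]$. If $T\notin\mathcal Z$ we are done. Otherwise choose $g\in C_2\setminus T$. Then $g\notin C_1$, and $C_1-e+g$ is at distance 1 from $T$, so it is a basis of $M[\mathcal Z]$. ∎

**Theorem 4.1**

Let $p$ be prime. There is no $k$ such that $\mathcal B_\varphi$ is $k$-exact for all matroids and all $\varphi$ of degree $p+1$ over $GF(p)$. Moreover, for such $\varphi$ and matroids on $2r$ elements with $r\ge p$, a deterministic algorithm needs at least $2^{r-p+1}$ independence tests in the worst case to decide whether $\mathcal B_\varphi$ is empty.

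**Proof**

Let $\mathcal T$ consist of the bases $C$ of $P_r$ with $|C\cap B|$ divisible by $p$. No two of them are at distance 1, and $|\mathcal T|\ge2^{r-p+1}$. For any $\mathcal G\subseteq\mathcal T$ take

$$M=P_r[\mathcal T\setminus\mathcal G],\qquad\varphi=(1-F)\Bigl(1-\bigl(\textstyle\sum_ix_{b_i}\bigr)^{p-1}\Bigr).$$

Each basis of $M$ has $F\in\{0,1\}$, with $F=0$ only for transversals. Hence $\mathcal B_\varphi=\mathcal G$. Taking $r$ to be a large multiple of $p$ and $\mathcal G=\{A,B\}$ proves the first statement.

For the second we use the standard oracle argument, as in Jensen and Korte [10]. The matroids given by $\mathcal G=\emptyset$ and $\mathcal G=\{T\}$ have the same independent sets apart from $T$. So when $\mathcal G=\emptyset$ the algorithm must test every $T\in\mathcal T$. ∎

Take $p=2$, $r$ odd and $\mathcal G=\{A\}$ in this example. Then $A$ and $B$ are disjoint bases. However large $r$ is, there are no four disjoint nonempty exchanges at $A$ which give bases in all sixteen combinations. For the cubic $\varphi$ would sum to 0 over these combinations, whereas it is nonzero at exactly one of them. So matroids in general are not weakly base orderable, and the layers in theorem 3.1 cannot be replaced by a whole cube.

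The same construction shows that our side condition cannot be combined with the cardinality constraint in (K$_1$). Let $r$ be even and let $\mathcal Z$ consist of all but two complementary transversals among those with $|C\cap B|=r/2$. In $P_r[\mathcal Z]$, only these two bases satisfy both $|C\cap B|=r/2$ and the real condition $1-F\ne0$. With the constraint $|C\cap B|\le r/2$ instead, they can be made the best and second best solutions, and they are at distance $r$.

Applying the construction twice gives a lower bound in characteristic zero.

**Theorem 4.2**

For each $m\ge1$ there are a matroid and a rational polynomial $\varphi$ of degree $d=4m+2$ such that $\mathcal B_\varphi$ consists of two bases at distance $2m^2$. Thus $\mathcal B_\varphi$ is not $k$-exact for any $k<(d-2)^2/8$.

**Proof**

Let $M_1=P_{2m}[\mathcal Z]$, where $\mathcal Z$ consists of the transversals containing an odd number of the $b_i$. Let $M_2$ be the direct sum of $m$ copies of $M_1$, which we call blocks. It has rank $r=2m^2$, and we identify its ground set with that of $P_r$.

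Let $\mathcal T$ consist of the transversals containing an even number of the $b_i$ in every block. These are bases of $M_2$, no two are at distance 1, and they include $A$ and $B$. Put $M=M_2[\mathcal T\setminus\{A,B\}]$.

For block $h$ let

$$\pi_h=\tfrac12\Bigl(1-\prod_{i\text{ in block }h}(1-2x_{b_i})\Bigr).$$

This has degree $2m$. It is 1 or 0 according as the number of $b_i$ chosen in the block is odd or even. Define

$$\varphi=\Bigl(1-\sum_{h=1}^m\pi_h\Bigr)\prod_{j=1}^{m+1}(F-j),$$

which has degree $4m+2$.

A basis $C$ of $M$ has nullity at most 1 in $M_2$. An independent set of $M_1$ contains at most one whole pair, so $F(C)\le m+1$. Thus $\varphi(C)=0$ unless $F(C)=0$, in which case $C$ is a transversal.

If $C$ is a transversal then it is dependent in each block with $\pi_h(C)=1$, so there is at most one such block. Hence $\varphi(C)\ne0$ exactly when $C\in\mathcal T$. Therefore $\mathcal B_\varphi=\{A,B\}$. ∎

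The upper bound on $R(d)$ obtained in §3 is far larger than this quadratic lower bound. We have not been able to decide whether $R(d)$ can be taken to be polynomial in $d$.
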